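\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dir}{\mathcal{D}}

\title{A nearly linear mixing time bound for Gibbs sampling under convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The random-scan Gibbs sampler is known to mix in about $\kappa n$ steps on a log-smooth, strongly log-concave distribution on $\R^n$ with condition number $\kappa$. We show that this rate survives conditioning on an arbitrary convex set of constant probability. If the set has probability at least $p$, then from an $M$-warm start the sampler reaches total variation error $\gamma$ in
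$O\left(\kappa n\,p^{-2}\log(2n)\log^2(M/\gamma)\right)$
steps. For fixed $\gamma$, $p\leq 1/4$ and large $M$, this is optimal up to the factor $\log(2n)$. We deduce the result from a warm-start bound that holds for every log-concave density. The same bound shows that every log-concave distribution within total variation distance $0.99$ of one with condition number $\kappa$, however nonsmooth, mixes from an $M$-warm start in $O\left(\kappa n\log(2n)\log^3(M/\gamma)\right)$ steps.
\end{abstract}

\section{Introduction}

Many distributions from which one needs samples are smooth densities restricted to a convex set. Truncated Gaussians and posteriors with inequality constraints on their parameters are familiar examples. The Gibbs sampler has long been a standard tool for such targets \cite{GSL,Robert}. It redraws one randomly chosen coordinate at a time from its conditional distribution, and a convex constraint merely truncates that distribution to an interval. Constraints are therefore easy to implement. Their effect on the number of iterations needed is much less well understood.

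Quantitative results on Gibbs sampling from log-concave distributions fall mostly into two groups. The first concerns the uniform distribution on a convex body. Polynomial mixing times were proved by Laddha and Vempala \cite{LV}, by Narayanan and Srivastava \cite{NS}, and, from a cold start, by Narayanan, Rajaraman, and Srivastava \cite{NRS}. Fernandez \cite{Fernandez} improved the underlying isoperimetric inequality. Kook and Vempala \cite{KV} recently proved that the spectral gap is $\Omega(1/(n^3C_P))$ when the body contains a Euclidean unit ball. Here $C_P$ is the Poincar\'e constant of the target.

The second group concerns regular densities on all of $\R^n$. We call a probability density $q=e^{-f}$ \emph{$\kappa$-conditioned} if $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $\kappa=L/\mu$. We write $Q$ for its measure. For these targets Wadia \cite{Wadia} proved a mixing time bound of order $\kappa^2n^{7.5}$, and Ascolani, Lavenant, and Zanella \cite{ALZ} obtained the sharp order $\kappa n$, both up to logarithms. Goyal, Deligiannidis, and Kantas \cite{GDK} gave polynomial bounds for targets that satisfy a functional inequality and have regular conditionals. These results do not cover a general convex constraint.

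Wadia's argument takes place inside a convex set, whereas that of \cite{ALZ} does not, and the comparison of the two kinds of result is left open in \cite{Wadia}. We take up the following form of the question: does the linear rate persist when the sampler is confined to a convex set? Our first result is that it does, up to logarithms, for every convex set that is not too improbable. Throughout, $C$ and $c$ denote positive universal constants, $M\geq1$, and $\gamma\in(0,1/2)$. We write $\tau(\gamma)$ for the number of steps needed to come within $\gamma$ of the target in total variation.

\begin{theorem}\label{thm:constraint}
Let $q$ be a $\kappa$-conditioned density on $\R^n$, let $K$ be a convex set with $Q(K)\geq p>0$, and let $\pi$ be $q$ conditioned on $K$. From any $M$-warm start, the Gibbs sampler for $\pi$ satisfies
\begin{equation*}
\tau(\gamma)\leq C\,\frac{\kappa n\log(2n)}{p^2}\,\log^2\frac{M}{\gamma}.
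\end{equation*}
\end{theorem}

The set $K$ may have corners and arbitrarily many facets. The next result shows that the dependence on $\kappa$, $p$ and $M$ cannot be improved, including the square on the last logarithm.

\begin{theorem}\label{thm:lower}
Let $n\geq2$, $\kappa\geq1$, $0<p\leq1/4$ and $M\geq e^{27}$. There are a $\kappa$-conditioned Gaussian density $q$, a convex set $K$ with $Q(K)\geq p$, and an $M$-warm start such that the Gibbs sampler for $q$ conditioned on $K$ satisfies, for all $\gamma\in(0,1/2)$,
\begin{equation*}
\tau(\gamma)\geq c\,\frac{\kappa n}{p^2}\,\log^2M.
\end{equation*}
\end{theorem}

Theorem \ref{thm:constraint} follows from a bound that applies to all log-concave densities. The proof in \cite{Wadia} uses the near constancy of the density on every small cube in a high-probability region. We ask for much less: that at a \emph{typical} point $x$, the density not drop sharply at any of the $2n$ points $x\pm re_i$. For a function $\psi\geq0$ and a set $K$, put
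\begin{equation*}
\psi_r(x)=\min_{i\in[n],\,\pm}\psi(x\pm re_i),
\qquad
K_r=\{x:\ x\pm re_i\in K\text{ for all }i\in[n]\}.
\end{equation*}

\begin{definition}[Clearance]\label{def:clearance}
Write a log-concave probability density as $\pi=e^{-f}\psi$, where $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient and $\psi\geq0$ is log-concave. The choice $f=0$, $L=0$ is allowed. With respect to this factorization, $\pi$ has \emph{clearance} $r>0$ if
\begin{equation*}
\Omega(r)\equiv\int_{\R^n}e^{-f(x)}\psi_r(x)\,dx\geq\frac12.
\end{equation*}
\end{definition}

Every log-concave density has some positive clearance. If $\psi$ is a multiple of the indicator of $K$, the condition says that $K_r$ carries half of the mass of $\pi$.

\begin{theorem}\label{thm:general}
Let $\pi=e^{-f}\psi$ be as in Definition \ref{def:clearance}, with clearance $r$ and Poincar\'e constant $C_P$. From any $M$-warm start, the Gibbs sampler for $\pi$ satisfies
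\begin{equation}\label{eq:general}
\tau(\gamma)\leq Cn\left(1+C_P\left(L+r^{-2}\right)\right)\log^3\frac{M}{\gamma}.
\end{equation}
If $\pi$ is $\mu$-strongly log-concave, then
\begin{equation}\label{eq:general-strong}
\tau(\gamma)\leq Cn\left(1+\frac{L+r^{-2}}{\mu}\right)\log^2\frac{M}{\gamma}.
\end{equation}
\end{theorem}

For fixed $\gamma$, the examples of Theorem \ref{thm:lower} attain \eqref{eq:general-strong} up to a constant in every dimension $n\geq2$. The recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}) allows one to replace $C_P$ in \eqref{eq:general} by the largest eigenvalue of the covariance of $\pi$. Our proofs do not use this.

\begin{corollary}\label{cor:applications}
The following bounds hold from any $M$-warm start.
\begin{enumerate}
\item[(a)] Let $\pi$ be any log-concave density with $d_{TV}(\pi,q)\leq1-p$ for some $\kappa$-conditioned $q$ and some $p>0$. Then, for a constant $B(p)$ depending only on $p$,
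\[\tau(\gamma)\leq B(p)\,\kappa n\log(2n)\log^3(M/\gamma).\]
\item[(b)] Let $\pi$ be a $\kappa$-conditioned $q$ conditioned on a convex set $K$. If $Q(K_{d})\geq e^{-\Lambda}Q(K)>0$ for some $d>0$ and $\Lambda\geq1$, then
\[\tau(\gamma)\leq Cn\left(\kappa+\Lambda^2/(\mu d^2)\right)\log^2(M/\gamma).\]
\item[(c)] Let $\pi=e^{-V}$ with $V:\R^n\to\R$ convex, and let $G=\E_\pi\|\nabla V\|_\infty$. Then
\[\tau(\gamma)\leq Cn\left(1+C_PG^2\right)\log^3(M/\gamma).\]
\item[(d)] Let $\pi$ be uniform on a convex body that contains a unit $\ell_1$ ball. Then
\[\tau(\gamma)\leq Cn\left(1+n^2C_P\right)\log^3(M/\gamma).\]
\end{enumerate}
\end{corollary}

By (a), a log-concave target need not be smooth to enjoy the rate $\kappa n$ up to logarithms. A constant overlap with a $\kappa$-conditioned distribution is enough. Part (b) gives polynomial bounds for constraints of exponentially small probability, provided they leave a margin. Part (d) recovers the dimension dependence of \cite{KV} under a weaker geometric assumption, at the price of two more logarithms.

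The main technical step is a weak Poincar\'e inequality, in the sense of \cite{RW}, for the Gibbs sampler. Let $P_ih$ be the conditional expectation of $h$ under $\pi$ given all coordinates but the $i$th, and let
\begin{equation*}
\Dir(h)=\sum_{i=1}^n\int(h-P_ih)^2\,\pi\,dx.
\end{equation*}

\begin{lemma}\label{lem:key}
In the setting of Theorem \ref{thm:general}, for every bounded measurable $h$ and every $s\in(0,1/2)$,
\begin{equation*}
\Var_\pi(h)\leq A(s)\,\Dir(h)+s\|h\|_\infty^2,
\qquad
A(s)=C\left(1+C_P\left(L+r^{-2}\right)\right)\log^2\frac1s.
\end{equation*}
If $\pi$ is $\mu$-strongly log-concave, one may take $A(s)=C\left(1+(L+r^{-2})/\mu\right)\log\frac1s$.
\end{lemma}

The closest earlier argument is that of Kook and Vempala \cite{KV}. From it we take the idea of testing $h$ against the divergence of a vector field that vanishes on the boundary, and of reducing to a Poincar\'e inequality weighted by the distance to the boundary. Their distance is Euclidean. That choice would cost a power of $n$ here, because the Gaussian surface area of a convex set can be of order $n^{1/4}$ \cite{Ball,Nazarov}. We use the $\ell_1$ distance, for which the corresponding quantity is $O(\sqrt{\log 2n})$ (Lemma \ref{lem:boundary}). The difficulty is that the Euclidean gradient of this distance can be as large as $\sqrt n$. Our main new ingredient, Lemma \ref{lem:hessian}, is a second-derivative estimate in which that gradient does not appear.

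Two other results are close in spirit. On the discrete cube, Ding and Mossel \cite{DM} studied the random walk confined to a monotone set of constant measure, and Fei and Ferreira Pinto \cite{FF} showed that its spectral gap is $\Omega(1/n)$. Theorem \ref{thm:constraint} is a counterpart for convex sets. Corollary \ref{cor:applications}(a) parallels, and uses, E.~Milman's theorem on the stability of the Poincar\'e constant among log-concave measures \cite{Milman}.

After some preliminaries, Section \ref{sec:upper} derives the upper bounds from Lemma \ref{lem:key}, and Section \ref{sec:iso} proves that lemma. Section \ref{sec:lower} proves Theorem \ref{thm:lower}. We close with a discussion.

\section{Preliminaries}

We write $\Pi$ for the measure with density $\pi$, $e_i$ for the $i$th coordinate vector, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The density $\pi$ is $\mu$-strongly log-concave if $\pi(x)e^{\mu|x|^2/2}$ is log-concave. It need not have full support. After changes on null sets, we may assume that the convex sets $K$ above are closed and that $\pi$ and $\psi$ are upper semicontinuous. The Poincar\'e constant $C_P$ is the least number such that $\Var_\pi(u)\leq C_P\int|\nabla u|^2d\Pi$ for all locally Lipschitz $u$.

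One step of the Gibbs sampler picks $i\in[n]$ uniformly and redraws $x_i$ from its conditional distribution under $\pi$. Each $P_i$ is an orthogonal projection in $L^2(\Pi)$, and the transition operator is the self-adjoint operator $P=\frac1n\sum_iP_i$. By convexity of the squared norm,
\begin{equation}\label{eq:one-step}
\|Ph\|_{L^2(\Pi)}^2\leq\frac1n\sum_{i=1}^n\|P_ih\|_{L^2(\Pi)}^2=\|h\|_{L^2(\Pi)}^2-\frac1n\Dir(h).
\end{equation}
Let $\pi^t$ be the density of the state after $t$ steps. The start is \emph{$M$-warm} if $\pi^0\leq M\pi$. The distance $d_{TV}(\pi^t,\pi)=\frac12\int|\pi^t-\pi|$ is nonincreasing in $t$, and $\tau(\gamma)$ is the first $t$ at which it is at most $\gamma$.

We use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave. The function $e^{-f(x)}\psi_r(x)$ is jointly log-concave in $(x,r)$, and $\Omega(0)=1$. Hence
\begin{equation}\label{eq:omega-concave}
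\Omega(\theta r)\geq\Omega(r)^\theta\qquad\text{for }0<\theta\leq1.
\end{equation}
Note also that $\psi_r\leq\psi$ whenever $\psi$ is log-concave.

The following concentration bounds are standard \cite[Chapters 4 and 5]{BGL}.

\begin{fact}\label{fact:concentration}
If $\zeta$ is $1$-Lipschitz, then $\Pi(|\zeta-\E_\pi\zeta|\geq t)\leq Ce^{-ct/\sqrt{C_P}}$ for all $t>0$. If $\pi$ is $\mu$-strongly log-concave, then $C_P\leq1/\mu$ and the same probability is at most $2e^{-\mu t^2/2}$.
\end{fact}

The next theorem is needed only for Corollary \ref{cor:applications}(a). It is due to E.~Milman \cite[Theorems 1.5 and 5.5]{Milman}.

\begin{theorem}\label{thm:milman}
If two log-concave probability densities on $\R^n$ are at total variation distance at most $1-p$, where $p>0$, then the ratio of their Poincar\'e constants is bounded by a function of $p$ alone.
\end{theorem}

\section{Upper bounding the mixing time}\label{sec:upper}

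In this section we assume Lemma \ref{lem:key}. We first turn it into a mixing time bound, and then estimate the clearance of the targets described in the introduction.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $h_t=\pi^t/\pi-1$. Then $h_{t+1}=Ph_t$, $\E_\pi h_t=0$ and $\|h_t\|_\infty\leq M$. Take $s=\gamma^2/M^2$ in Lemma \ref{lem:key}. If $t<\tau(\gamma)$, the Cauchy--Schwarz inequality gives $\Var_\pi(h_t)>4\gamma^2\geq4s\|h_t\|_\infty^2$, and therefore $\Dir(h_t)\geq\Var_\pi(h_t)/(2A(s))$. Iterating \eqref{eq:one-step}, we find that for every $t<\tau(\gamma)$,
\begin{equation*}
4\gamma^2<\Var_\pi(h_t)\leq M^2\exp\left(-\frac{t}{2nA(s)}\right).
\end{equation*}
Thus $\tau(\gamma)\leq1+4nA(s)\log(M/\gamma)$. The two choices of $A(s)$ give \eqref{eq:general} and \eqref{eq:general-strong}.
\end{proof}

\subsection{Estimating the clearance}

For an integrable function $\varphi\geq0$, let
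\begin{equation*}
\Delta_r(\varphi)=\int\varphi\,dx-\int\varphi_r\,dx.
\end{equation*}
The next lemma says that a convex cut never increases this loss of mass, although the cut creates new boundary. It is a functional form of the classical monotonicity of surface area under inclusion of convex bodies.

\begin{lemma}\label{lem:monotone}
If $\varphi\geq0$ is integrable and $\psi\not\equiv0$ is log-concave and upper semicontinuous, then $\Delta_r(\min\{\varphi,\psi\})\leq\Delta_r(\varphi)$.
\end{lemma}

\begin{proof}
Suppose first that $\psi(x)=e^{-\langle a,x\rangle-b}$. Choose $v\in\{\pm e_1,\dots,\pm e_n\}$ with $\langle a,v\rangle=\|a\|_\infty$. Then $\psi_r(x)=\psi(x+rv)$ for every $x$, while $\varphi_r(x)\leq\varphi(x+rv)$. Consequently $\int(\varphi_r-\psi_r)_+\leq\int(\varphi-\psi)_+$. Since $(\min\{\varphi,\psi\})_r=\min\{\varphi_r,\psi_r\}$,
\begin{equation*}
\Delta_r(\min\{\varphi,\psi\})=\Delta_r(\varphi)-\int(\varphi-\psi)_++\int(\varphi_r-\psi_r)_+\leq\Delta_r(\varphi).
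\end{equation*}
In general $-\log\psi$ is a supremum of countably many affine functions. Apply the case just proved to these one at a time, and pass to the limit by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $q$ be $\kappa$-conditioned. For every $r>0$ and every closed convex set $K$,
\begin{equation*}
Q(K\setminus K_r)\leq\Delta_r(q)\leq r\sqrt{2L\log(2n)}+\frac{Lr^2}{2}.
\end{equation*}
For $0<p\leq1$, the right-hand side is at most $p/2$ whenever
\begin{equation}\label{eq:r0}
r\leq r_0\equiv\frac{p}{4\sqrt{L\log(2n)}}.
\end{equation}
\end{lemma}

\begin{proof}
We have $(q\mathbf 1_K)_r\leq q\mathbf 1_{K_r}$. So $Q(K\setminus K_r)\leq\Delta_r(q\mathbf 1_K)$, which is at most $\Delta_r(q)$ by Lemma \ref{lem:monotone}.

Smoothness gives $q_r\geq q\exp(-r\|\nabla f\|_\infty-Lr^2/2)$, and hence $\Delta_r(q)\leq r\,\E_q\|\nabla f\|_\infty+Lr^2/2$. It also gives $q(x)e^{\theta\partial_if(x)}\leq q(x-\theta e_i)e^{L\theta^2/2}$ for real $\theta$. Integrating yields the well-known bound $\E_qe^{\theta\partial_if}\leq e^{L\theta^2/2}$. By Jensen's inequality, for $\theta>0$,
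\begin{equation*}
\theta\,\E_q\|\nabla f\|_\infty\leq\log\sum_{i,\pm}\E_qe^{\pm\theta\partial_if}\leq\log(2n)+\frac{L\theta^2}{2}.
\end{equation*}
Optimizing over $\theta$ gives $\E_q\|\nabla f\|_\infty\leq\sqrt{2L\log(2n)}$. The last assertion follows from $\sqrt2/4+1/(32\log2)<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constraint}]
Take $e^{-f}=q$ and $\psi=\mathbf 1_K/Q(K)$, so that $\Omega(r)=Q(K_r)/Q(K)$. By Lemma \ref{lem:boundary}, $\pi$ has clearance $r_0$. Since $\pi$ is $\mu$-strongly log-concave, \eqref{eq:general-strong} applies and gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:applications}]
In (a), (c) and (d) we apply \eqref{eq:general} with the trivial factorization $\psi=\pi$, whose smoothness constant is zero.

(a) Let $L$ and $\mu$ be the parameters of $q$, and define $r_0$ by \eqref{eq:r0}. Since $\int\min\{q,\pi\}\geq p$, Lemmas \ref{lem:monotone} and \ref{lem:boundary} give
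\begin{equation*}
\Omega(r_0)\geq\int(\min\{q,\pi\})_{r_0}\geq p-\Delta_{r_0}(q)\geq\frac p2.
\end{equation*}
By \eqref{eq:omega-concave}, $\pi$ has clearance $r_0/\log_2(2/p)$. By Theorem \ref{thm:milman} and Fact \ref{fact:concentration}, $\mu C_P$ is bounded by a function of $p$.

(b) With the factorization used for Theorem \ref{thm:constraint}, \eqref{eq:omega-concave} gives $\Omega(d/(2\Lambda))\geq e^{-1/2}>1/2$. Apply \eqref{eq:general-strong}.

(c) We may assume $G<\infty$. For $a,b>0$, the function $\pi_a$ is continuous, log-concave and at most $\pi$, and $(\pi_a)_b\leq\pi_{a+b}$. Lemma \ref{lem:monotone} therefore gives
\begin{equation*}
\Delta_{a+b}(\pi)\leq\Delta_a(\pi)+\Delta_b(\pi_a)\leq\Delta_a(\pi)+\Delta_b(\pi).
\end{equation*}
The density $\pi$ is locally Lipschitz with integrable gradient, so its difference quotients converge in $L^1$. Hence $(\pi-\pi_a)/a\to\|\nabla\pi\|_\infty$ in $L^1$ as $a\to0$. It follows that $\Delta_r(\pi)\leq\lim_{k\to\infty}k\Delta_{r/k}(\pi)=rG$. Thus $\pi$ has clearance $1/(2G)$.

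(d) If the body $K$ contains all the points $x_0\pm e_i$, then $K_r\supseteq rx_0+(1-r)K$ for $r\leq1$. So $\Omega(r)\geq(1-r)^n\geq1/2$ at $r=1/(2n)$.
\end{proof}

\section{Isoperimetry}\label{sec:iso}

We now prove Lemma \ref{lem:key}. We begin by adding a coordinate, which turns the nonsmooth factor $\psi$ into a convex constraint, and we introduce a weight $\omega$ that vanishes on the boundary of that constraint. The argument then has two parts. In Section \ref{sec:approx} we approximate a function with small $\Dir(h)$ by a smooth function with small weighted gradient. In Section \ref{sec:weighted} we prove an isoperimetric inequality which forces such a function to be nearly constant.

\subsection{Lifting the target}\label{sec:lift}

Fix $s\in(0,1/e]$ and put $\beta=1/\log(1/s)\in(0,1]$. By Fact \ref{fact:concentration} there is a $\rho>0$ such that every $1$-Lipschitz function on $\R^n$ lies in some interval of length $\rho$ with $\Pi$-probability at least $1-s/400$. We may take
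\begin{equation}\label{eq:rho}
\rho^2=C\,C_P\log^2\frac1s,\qquad\text{or}\qquad\rho^2=\frac C\mu\log\frac1s\quad\text{in the strongly log-concave case.}
\end{equation}

Let $V=-\log\psi$ and let $U$ be the interior of $\{V<\infty\}$. For $\lambda>0$, define an open convex subset of $\R^{n+1}$ and a measure on it by
\begin{equation*}
D=\{z=(x,x_{n+1}):\ x\in U,\ x_{n+1}>\lambda V(x)\},\qquad d\nu=e^{-F(z)}dz,
\end{equation*}
where $F(z)=f(x)+x_{n+1}/\lambda+\log\lambda$. The function $F$ is convex, and the $x$-marginal of $\nu$ is $\Pi$. We regard functions of $x$ as functions on $D$. The law of $x_{n+1}/\lambda$ under $\nu$ does not depend on $\lambda$, so we can fix $\lambda$ small enough that
\begin{equation}\label{eq:thin}
\nu(|x_{n+1}|>\rho/2)\leq s/1000.
\end{equation}

For $\eta>0$, let $\Gamma$ be the convex hull of $\pm\frac r3e_1,\dots,\pm\frac r3e_n,\pm\eta e_{n+1}$, and set
\begin{equation*}
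\omega(z)=\sup\{\theta\in[0,1]:\ z+\theta\Gamma\subseteq D\},\qquad z\in D.
\end{equation*}
This is the distance from $z$ to the boundary of $D$ in the norm with unit ball $\Gamma$, truncated at $1$. It is positive, concave and Lipschitz, it tends to zero at the boundary, and
\begin{equation}\label{eq:partials}
|\partial_i\omega|\leq3/r\qquad\text{for }i\in[n].
\end{equation}
As $\eta\to0$, the $\nu$-measure of $\{z:z+\Gamma\subseteq D\}$ increases to $\Omega(r/3)$. By \eqref{eq:omega-concave}, this limit is at least $2^{-1/3}>3/4$. We fix $\eta$ so that
\begin{equation}\label{eq:bulk}
\nu(\omega=1)\geq3/4.
\end{equation}
None of the constants below depends on $\lambda$ or $\eta$.

Finally, define $d\sigma=\omega^\beta d\nu$ and $\hat\sigma=\sigma/\sigma(D)$.

\begin{fact}\label{fact:lift}
The probability measure $\hat\sigma$ has a log-concave density on $D$, and:
\begin{enumerate}
\item[(i)] $\hat\sigma(\omega=1)\geq3/4$;
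\item[(ii)] every $1$-Lipschitz function on $\R^{n+1}$ lies in some interval of length $2\rho$ with $\hat\sigma$-probability at least $1-s/200$;
\item[(iii)] $\nu(\omega<s)\leq s$, and $\nu\leq e\,\sigma$ on $\{\omega\geq s\}$.
\end{enumerate}
\end{fact}

\begin{proof}
Log-concavity holds because $\omega$ is concave. By \eqref{eq:bulk} we have $3/4\leq\sigma(\omega=1)\leq\sigma(D)\leq1$. This gives (i) and the bound $\hat\sigma\leq\frac43\nu$.

For (ii), note that $|\zeta(z)-\zeta(x,0)|\leq|x_{n+1}|$. By the choice of $\rho$ and \eqref{eq:thin}, the exceptional set has $\hat\sigma$-measure at most $\frac43(s/400+s/1000)\leq s/200$.

For (iii), Pr\'ekopa's theorem shows that $\theta\mapsto\nu(\omega\geq\theta)$ is log-concave on $[0,1]$. So $\nu(\omega\geq s)\geq(3/4)^s\geq1-s$. On this set $\omega^\beta\geq s^\beta=1/e$.
\end{proof}

\subsection{Approximation theory}\label{sec:approx}

For the rest of Section \ref{sec:iso}, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\sigma$ denote the norm and inner product of $L^2(\sigma)$. For $u\in C_c^\infty(D)$, define
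\begin{equation}\label{eq:operator}
\A u=-\frac{\mathrm{div}\left(\omega^{2+\beta}e^{-F}\nabla u\right)}{\omega^\beta e^{-F}}
=-\omega^2(\Delta u-\nabla F\cdot\nabla u)-(2+\beta)\,\omega\nabla\omega\cdot\nabla u,
\end{equation}
where $\Delta$ without a subscript is the Laplacian. Integration by parts gives $\langle u,\A u\rangle_\sigma=\|\omega\nabla u\|^2$.

\subsubsection{Control of second derivatives}

The following estimate uses only the concavity of $\omega$, and not the size of its gradient. It is the reason for including the factor $\omega^\beta$ in $\sigma$.

\begin{lemma}\label{lem:hessian}
For every $u\in C_c^\infty(D)$,
\begin{equation*}
\|\omega^2\nabla^2u\|^2\leq\frac5\beta\,\|\A u\|^2.
\end{equation*}
\end{lemma}

\begin{proof}
The inequality involves only $\omega$, $F$ and their first derivatives on the support of $u$, where $\omega$ is bounded away from zero. Mollification near this compact set preserves concavity and convexity, and the first derivatives converge boundedly almost everywhere. We may therefore assume that $\omega$ and $F$ are smooth there.

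For a smooth function $W$, two integrations by parts give Bochner's identity
\begin{equation*}
\int(\Delta u-\nabla W\cdot\nabla u)^2e^{-W}dz=\int\left(|\nabla^2u|^2+\nabla u^\top\nabla^2W\,\nabla u\right)e^{-W}dz.
\end{equation*}
Apply it with $W=F-(4+\beta)\log\omega$, for which $e^{-W}dz=\omega^4d\sigma$. Since $F$ is convex and $\omega$ is concave,
\begin{equation*}
\nabla^2W\succeq(4+\beta)\,\omega^{-2}\,\nabla\omega\nabla\omega^\top.
\end{equation*}
Let $b=\omega\nabla\omega\cdot\nabla u$. By \eqref{eq:operator}, $\omega^2(\Delta u-\nabla W\cdot\nabla u)=2b-\A u$. Hence
\begin{equation*}
\|\omega^2\nabla^2u\|^2+(4+\beta)\|b\|^2\leq\|2b-\A u\|^2\leq(4+\beta)\|b\|^2+\left(1+\frac4\beta\right)\|\A u\|^2,
\end{equation*}
where the last step uses $4|b||\A u|\leq\beta b^2+4(\A u)^2/\beta$. The terms in $b$ cancel, and $\beta\leq1$.
\end{proof}

\subsubsection{Approximating by smooth functions}

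We first check that compactly supported functions are sufficient. This is the usual cutoff argument for essential self-adjointness, which we include because $\omega$ is not smooth.

\begin{fact}\label{fact:dense}
For every $T>0$, the set $\{u+T\A u:u\in C_c^\infty(D)\}$ is dense in $L^2(\sigma)$.
\end{fact}

\begin{proof}
Let $v\in L^2(\sigma)$ be orthogonal to this set. The function $a=\omega^{2+\beta}e^{-F}$ is positive and locally Lipschitz on $D$. Orthogonality says that, in the sense of distributions,
\begin{equation*}
\Delta(av)=\mathrm{div}(v\nabla a)+\frac{av}{T\omega^2}.
\end{equation*}
The right-hand side lies in $H^{-1}_{\mathrm{loc}}(D)$. By interior regularity for the Laplacian, $av$ lies in $H^1_{\mathrm{loc}}(D)$, and so does $v$. Consequently
$\int\left(v\phi+T\omega^2\nabla v\cdot\nabla\phi\right)d\sigma=0$
for every compactly supported $\phi\in H^1(D)$.

Take $\phi=\chi_k^2v$, where $\chi_k(z)=\left(1-(|z|-\log\omega(z))/k\right)_+$. These Lipschitz functions have compact support in $D$, increase to $1$, and satisfy $\omega|\nabla\chi_k|\leq(1+\mathrm{Lip}\,\omega)/k$. Since $\nabla v\cdot\nabla(\chi_k^2v)\geq-v^2|\nabla\chi_k|^2$, we obtain
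\begin{equation*}
\|\chi_kv\|^2\leq T\,(1+\mathrm{Lip}\,\omega)^2k^{-2}\|v\|^2.
\end{equation*}
Letting $k\to\infty$ gives $v=0$.
\end{proof}

\begin{lemma}\label{lem:approx}
For every bounded measurable $h:\R^n\to\R$ and every $T>0$,
\begin{equation*}
\inf_{u\in C_c^\infty(D)}\left\{\|h-u\|^2+T\|\omega\nabla u\|^2\right\}\leq B_T\,\Dir(h),
\qquad
B_T=\frac{10}\beta+T\left(L+\frac{162}{r^2}\right).
\end{equation*}
\end{lemma}

\begin{proof}
Let $u\in C_c^\infty(D)$ and $w_i=\omega^{2+\beta}\partial_iu$. Each $w_i$ is Lipschitz with compact support in $D$, and
\begin{equation*}
\langle h,\A u\rangle_\sigma=-\sum_{i=1}^{n+1}\int h\,\partial_i\left(w_ie^{-F}\right)dz.
\end{equation*}
The function $\partial_i(w_ie^{-F})$ integrates to zero on every line parallel to $e_i$. The term $i=n+1$ therefore vanishes, because $h$ does not depend on $x_{n+1}$. In the other terms we may replace $h$ by $h-P_ih$. Thus
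\begin{equation}\label{eq:certificate}
\langle h,\A u\rangle_\sigma=-\sum_{i=1}^n\int(h-P_ih)\,g_i\,d\nu,\qquad g_i=\partial_iw_i-w_i\,\partial_if.
\end{equation}
Expanding $g_i^2$ and integrating the cross term by parts gives
\begin{equation*}
\int g_i^2\,d\nu=\int\left((\partial_iw_i)^2+w_i^2\,\partial_{ii}f\right)d\nu\leq\int\left((\partial_iw_i)^2+Lw_i^2\right)d\nu.
\end{equation*}
By \eqref{eq:partials}, $|\partial_iw_i|\leq\omega^\beta\left(\omega^2|\partial_{ii}u|+9r^{-1}\omega|\partial_iu|\right)$ for $i\in[n]$. Using $\omega\leq1$ and summing,
\begin{equation*}
\sum_{i=1}^n\int g_i^2\,d\nu\leq2\|\omega^2\nabla^2u\|^2+\left(L+\frac{162}{r^2}\right)\|\omega\nabla u\|^2.
\end{equation*}
Put $N(u)^2=\|T\A u\|^2+T\|\omega\nabla u\|^2$. The Cauchy--Schwarz inequality in \eqref{eq:certificate}, together with Lemma \ref{lem:hessian}, now gives
\begin{equation}\label{eq:dual}
|\langle h,T\A u\rangle_\sigma|\leq\sqrt{B_T\,\Dir(h)}\;N(u).
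\end{equation}

By Fact \ref{fact:dense}, there are $u_k\in C_c^\infty(D)$ such that $h_k=u_k+T\A u_k$ converges to $h$ in $L^2(\sigma)$. By \eqref{eq:dual},
\begin{equation*}
N(u_k)^2=\langle h_k,T\A u_k\rangle_\sigma\leq\left(\sqrt{B_T\,\Dir(h)}+\|h_k-h\|\right)N(u_k).
\end{equation*}
So $\limsup_kN(u_k)^2\leq B_T\Dir(h)$. Since $N(u_k)^2=\|h_k-u_k\|^2+T\|\omega\nabla u_k\|^2$ and $h_k\to h$, the lemma follows.
\end{proof}

\subsection{Weighted isoperimetry}\label{sec:weighted}

Isoperimetric inequalities that magnify distances near the boundary appear in \cite{LovaszVempala,NRS,KV}. We need one that assumes only that the weight is concave and is large on most of the mass. We prove it by reduction to one dimension.

\subsubsection{One dimension}

\begin{fact}\label{fact:line}
Let $\varphi$ be a positive log-concave probability density on an open interval $I$, with distribution function $H$, and let $\omega\geq0$ be concave on $I$. Let $J\subseteq I$ be an interval of length at most $2\rho$ and mass at least $1/2$. Then for all $x,y\in J$,
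\begin{equation*}
\omega(x)\varphi(x)\geq\frac{\omega(y)}{6\rho}\,H(x)(1-H(x)).
\end{equation*}
\end{fact}

\begin{proof}
Both $H$ and $1-H$ are log-concave. So $\varphi/(1-H)$ is nondecreasing and $\varphi/H$ is nonincreasing, which gives
\begin{equation*}
\varphi(t)\leq\frac{\varphi(x)}{1-H(x)}\quad\text{for }t\leq x,
\qquad
\varphi(t)\leq\frac{\varphi(x)}{H(x)}\quad\text{for }t\geq x.
\end{equation*}
Let $\ell=H(x)(1-H(x))/\varphi(x)$. These bounds show that $\varphi\leq1/\ell$ everywhere, and integrating over $J$ gives $\ell\leq4\rho$. Integrating them on either side of $x$ shows that both ends of $I$ are at distance at least $\ell$ from $x$. Since $\omega$ is concave and nonnegative,
\begin{equation*}
\omega(x)\geq\frac{\ell}{\ell+|x-y|}\,\omega(y)\geq\frac{\ell}{6\rho}\,\omega(y).\qedhere
\end{equation*}
\end{proof}

\subsubsection{From needles to the lifted target}

We use the needle decomposition of Klartag \cite[Theorems 1.2, 1.4 and 1.5]{Klartag}. The form below is obtained by applying those results to Lebesgue measure on $D$ and to the product of $\xi$ with the density of $\hat\sigma$, and then reweighting each needle by that density.

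\begin{theorem}\label{thm:needles}
Let $\hat\sigma$ be a probability measure with a positive log-concave density on an open convex set $D$, and let $\xi$ be bounded and measurable with $\int\xi\,d\hat\sigma=0$. There are a $1$-Lipschitz function $\zeta$ and a representation $\hat\sigma=\int\sigma_I\,dm(I)$ as a mixture of probability measures, with the following properties for $m$-almost every $I$. First, $\int\xi\,d\sigma_I=0$. Second, either $\sigma_I$ is a point mass, or it has a positive log-concave density on an open interval $I\subseteq D$ of a line, and $|\zeta(z)-\zeta(z')|=|z-z'|$ for $z,z'\in I$.
\end{theorem}

The device of controlling the needles through the concentration of $\zeta$ is also from \cite{Klartag}.

\begin{lemma}\label{lem:iso}
Let $C_0=2112$. If $g:D\to[0,1]$ is Lipschitz and $\hat\sigma(g=0)\geq1/2$, then
\begin{equation*}
\int\omega|\nabla g|\,d\hat\sigma\geq\frac{\hat\sigma(g=1)-s}{C_0\rho}.
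\end{equation*}
\end{lemma}

\begin{proof}
Let $S_1=\{g=1\}$ and $S_2=\{g=0,\ \omega=1\}$, and let $a$ and $b$ be their $\hat\sigma$-measures. We may assume $s<a\leq1/2$. By Fact \ref{fact:lift}(i), $b\geq1/4$. Apply Theorem \ref{thm:needles} with $\xi=\mathbf 1_{S_1}/a-\mathbf 1_{S_2}/b$. The quantity
\begin{equation*}
\theta_I=\sigma_I(S_1)/a=\sigma_I(S_2)/b
\end{equation*}
is at most $4$ and has mean $1$ under $m$. Hence $m(\theta_I\geq1/2)\geq1/7$.

By Fact \ref{fact:lift}(ii), there is an interval of length $2\rho$ whose preimage $E$ under $\zeta$ satisfies $\hat\sigma(E^c)\leq s/200$. Markov's inequality gives $m(\sigma_I(E^c)>s/10)\leq1/20$. Call $I$ \emph{good} if $\theta_I\geq1/2$ and $\sigma_I(E^c)\leq s/10$. The good needles have $m$-measure at least $1/7-1/20>1/11$. None of them is a point mass, since $S_1$ and $S_2$ are disjoint.

Fix a good needle. Parametrize it by arc length, and let $\varphi$ and $H$ be its density and distribution function. The set $J=I\cap E$ is an interval of length at most $2\rho$ and mass at least $1/2$. Moreover,
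\begin{equation*}
\sigma_I(S_1\cap J)\geq\frac a2-\frac a{10}>\frac a8,
\qquad
\sigma_I(S_2\cap J)\geq\frac18-\frac a{10}>\frac a8.
\end{equation*}
So there are points $y_1\in S_1\cap J$ and $y_2\in S_2\cap J$ at which $a/16\leq H\leq1-a/16$. Between them $H(1-H)\geq a/32$. Since $\omega(y_2)=1$, Fact \ref{fact:line} gives $\omega\varphi\geq a/(192\rho)$ between them. As $g(y_1)-g(y_2)=1$,
\begin{equation*}
\int\omega|g'|\,d\sigma_I\geq\frac{a}{192\rho},
\end{equation*}
where $g'$ is the derivative along $I$. For $m$-almost every $I$, the function $g$ is differentiable $\sigma_I$-almost everywhere, and $|g'|\leq|\nabla g|$ at such points. Integrating over the good needles proves the lemma, since $11\cdot192=C_0$.
\end{proof}

\begin{lemma}\label{lem:poincare}
Let $u:D\to\R$ be bounded and Lipschitz, and let $\bar u$ be a median of $u$ under $\hat\sigma$. Then
\begin{equation*}
\|u-\bar u\|^2\leq4C_0^2\rho^2\|\omega\nabla u\|^2+8s\|u\|_\infty^2.
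\end{equation*}
\end{lemma}

\begin{proof}
Let $G\geq0$ be bounded, Lipschitz and not identically zero, with $\hat\sigma(G=0)\geq1/2$. For an integer $k\geq1$, let $\delta=\|G\|_\infty/k$. Apply Lemma \ref{lem:iso} to $g_j=\min\{(G/\delta-j+1)_+,1\}$ for $j\in[k]$. We have $\delta\sum_j|\nabla g_j|=|\nabla G|$ almost everywhere, and $\delta\sum_j\hat\sigma(g_j=1)\geq\int G\,d\hat\sigma-\delta$. Summing over $j$ and letting $k\to\infty$,
\begin{equation*}
\int G\,d\hat\sigma\leq C_0\rho\int\omega|\nabla G|\,d\hat\sigma+s\|G\|_\infty.
\end{equation*}
The same inequality holds for $\sigma$, because $\sigma(D)\leq1$. Apply it to $(u-\bar u)_+^2$ and $(\bar u-u)_+^2$, add, and use the Cauchy--Schwarz inequality:
\begin{equation*}
\|u-\bar u\|^2\leq2C_0\rho\,\|u-\bar u\|\,\|\omega\nabla u\|+4s\|u\|_\infty^2.
\end{equation*}
The first term on the right is at most $\frac12\|u-\bar u\|^2+2C_0^2\rho^2\|\omega\nabla u\|^2$.
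\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
Normalize $h$ so that $|h|\leq1$, and let $T=4C_0^2\rho^2$. Given $u\in C_c^\infty(D)$, let $v$ be its truncation to $[-1,1]$, and let $\bar v$ be a median of $v$ under $\hat\sigma$. Then $|h-v|\leq|h-u|$ and $|\nabla v|\leq|\nabla u|$. By Lemma \ref{lem:poincare},
\begin{equation*}
\|h-\bar v\|^2\leq2\|h-v\|^2+2\|v-\bar v\|^2\leq2\left(\|h-u\|^2+T\|\omega\nabla u\|^2\right)+16s.
\end{equation*}
By Fact \ref{fact:lift}(iii) and $|h-\bar v|\leq2$,
\begin{equation*}
\Var_\pi(h)\leq\int(h-\bar v)^2d\nu\leq e\,\|h-\bar v\|^2+4s.
\end{equation*}
Combine these bounds, take the infimum over $u$, and apply Lemma \ref{lem:approx}:
\begin{equation*}
\Var_\pi(h)\leq2eB_T\,\Dir(h)+48s\leq C\left(\log\frac1s+\rho^2\left(L+r^{-2}\right)\right)\Dir(h)+48s.
\end{equation*}
Substituting \eqref{eq:rho} and replacing $s$ by $s/48$ completes the proof.
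\end{proof}

\section{Lower bounding the mixing time}\label{sec:lower}

The example is a Gaussian restricted to a narrow wedge whose axis is diagonal. Near the apex, the steps of the sampler are proportional to its distance from the apex, so it escapes slowly.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $y=(x_1+x_2)/\sqrt2$ and $w=(x_1-x_2)/\sqrt2$, and set
\begin{equation*}
R=\sqrt{\tfrac13\log M}\geq3,\qquad\alpha=\frac{4p}{R\sqrt\kappa}\leq\frac13.
\end{equation*}
Define
\begin{equation*}
q(x)\propto\exp\Big(-\frac12(y-R)^2-\frac\kappa2w^2-\frac12\sum_{i\geq3}x_i^2\Big),
\qquad
K=\{|w|\leq\alpha y\}.
\end{equation*}
The density $q$ is $\kappa$-conditioned, with $\mu=1$ and $L=\kappa$. Let $\pi$ be $q$ conditioned on $K$.

\paragraph{The mass of $K$.}
The function $G(t)=Q(|w|\leq t)$ is increasing and concave for $t\geq0$, and $G(0)=0$. Since $G(\kappa^{-1/2})>2/3$ and $4p\leq1$, we have $G(\alpha R)\geq8p/3$. The variables $y$ and $w$ are independent under $Q$, so
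\begin{equation*}
Q(K)\geq Q(y\geq R)\,G(\alpha R)=\tfrac12G(\alpha R)\geq p.
\end{equation*}
The same bound shows that
\begin{equation}\label{eq:apex}
\Pi(y\leq1/R)\leq\frac{Q(y\leq1/R)\,G(\alpha R)}{Q(K)}\leq2Q(y\leq1/R)<0.01.
\end{equation}

\paragraph{The initial distribution.}
Let $\varepsilon=e^{-R^2}$, and let $\pi^0$ be $\pi$ conditioned on $\{y\leq\varepsilon\}$. By Jensen's inequality, $Q(K)=\E_qG(\alpha y_+)\leq G(2\alpha R)$. On the other hand,
\begin{equation*}
Q(K\cap\{y\leq\varepsilon\})\geq Q(\varepsilon/2\leq y\leq\varepsilon)\,G(\alpha\varepsilon/2)\geq\frac{\varepsilon e^{-R^2/2}}{6}\cdot\frac{\varepsilon}{4R}\,G(2\alpha R).
\end{equation*}
Hence $\pi^0/\pi\leq24Re^{5R^2/2}\leq e^{3R^2}=M$.

\paragraph{The drift.}
Consider a state in $K$ with $0<y\leq1/R$. An update of $x_1$ preserves $k=y-w$, where $0<k\leq(1+\alpha)y$. The new value $w'$ lies in the interval $[-\alpha k/(1+\alpha),\,\alpha k/(1-\alpha)]$. This interval has half-length $\ell=\alpha k/(1-\alpha^2)\leq2\alpha y$ and midpoint $\alpha\ell$. On it, the density of $w'$ is proportional to
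\begin{equation*}
\exp\left(-\frac{\kappa+1}{2}(w'-\alpha\ell)^2+\theta w'\right),\qquad\theta=R-k-(\kappa+1)\alpha\ell\leq R.
\end{equation*}
Regarded as a function of $\theta$, the mean of this density equals $\alpha\ell$ at $\theta=0$. Its derivative is a variance, and so lies in $[0,\ell^2]$. Therefore
\begin{equation*}
\E w'\leq\alpha\ell+R\ell^2\leq2\alpha^2y+4\alpha^2Ry^2\leq6\alpha^2y.
\end{equation*}
The new value $y'=k+w'$ thus has mean at most $y-w+6\alpha^2y$. By symmetry, after an update of $x_2$ its mean is at most $y+w+6\alpha^2y$. The other updates leave $y$ unchanged. Averaging over the choice of coordinate,
\begin{equation*}
\E\left[y^{t+1}\mid x^t\right]\leq\left(1+\frac{12\alpha^2}{n}\right)y^t\qquad\text{whenever }y^t\leq1/R,
\end{equation*}
where superscripts indicate the step.

\paragraph{Conclusion.}
Let $S$ be the first step at which $y$ exceeds $1/R$. The drift bound gives $\E\,y^{\min\{t,S\}}\leq\varepsilon e^{12\alpha^2t/n}$. If
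\begin{equation*}
t\leq\frac{nR^2}{24\alpha^2}=\frac{\kappa n\log^2M}{3456\,p^2},
\end{equation*}
then Markov's inequality gives $\Pr(S\leq t)\leq Re^{-R^2/2}<0.04$. Together with \eqref{eq:apex}, this shows that $d_{TV}(\pi^t,\pi)>0.9$.
\end{proof}

In this example $K$ involves only two coordinates. Lemma \ref{lem:boundary}, applied in dimension two, shows that $\pi$ has clearance $r=p/(5\sqrt\kappa)$. Then $1+(L+r^{-2})/\mu\leq27\kappa/p^2$. So for fixed $\gamma$, the bound \eqref{eq:general-strong} is attained up to a constant, as claimed in the introduction.

\section{Discussion}

Lemma \ref{lem:key} also yields an $L_0$ isoperimetric inequality of the kind used in \cite{LV,Wadia}. In the setting of Theorem \ref{thm:constraint}, let $S_1\cup S_2\cup S_3$ be a measurable partition of $K$ such that no axis-parallel line meets both $S_1$ and $S_2$. On each axis-parallel line, the conditional variance of $\mathbf 1_{S_1}$ is at most the conditional probability of $S_3$. So $\Dir(\mathbf 1_{S_1})\leq n\Pi(S_3)$, and for $s\in(0,1/2)$,
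\begin{equation*}
\Pi(S_3)\geq\frac{c\,p^2}{\kappa n\log(2n)\log(1/s)}\left(\min\{\Pi(S_1),\Pi(S_2)\}-2s\right).
\end{equation*}
The corresponding inequality in \cite{Wadia} is proved for large Euclidean balls and has $n^{11/4}$ in place of $n$. We do not claim that our exponent is optimal.

Constraints do change the behavior of the sampler in one respect. A spectral gap would give a mixing time linear in $\log M$. Theorem \ref{thm:lower} therefore rules out any positive lower bound on the gap in terms of $n$, $\kappa$ and $p$ alone, when $n\geq2$ and $p\leq1/4$. In particular, the uniform entropy contraction of \cite{ALZ} does not extend to this class. For unconstrained $\kappa$-conditioned targets, that result remains stronger than ours in its dependence on $M$ and $\gamma$.

Two questions remain open. The first is whether the factor $\log(2n)$ in Theorem \ref{thm:constraint} is necessary. It enters only through Lemma \ref{lem:boundary}. The second is how to treat targets for which a typical point is close to the boundary but the sampler is not slowed. The uniform distribution on $[-1,1]^n$ has clearance only of order $1/n$, yet it mixes as soon as every coordinate has been updated. Thus Theorem \ref{thm:general} is not tight for every target, and a characterization of the mixing time would have to distinguish boundaries that couple the coordinates from those that do not.

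\end{document}
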